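# EXTRAPOLATION OF ENTIRE FUNCTIONS WITH A GIVEN SPECTRUM

Claude

*Autonomous unpublished manuscript*

A real function with bounded $L_2$ norm and spectrum in a symmetric compact set is observed on an interval in small Gaussian white noise. For a spectrum made of finitely many bands we find the exact limit of the minimax quadratic risk of extrapolation along the real axis, for short and for long intervals. For short intervals we prove a sharp lower bound over all spectra of a given measure. For one band and a fixed interval we also find the region of consistent estimation in the complex plane.

*AMS subject classifications:* 62G05, 62G20, 30D15, 31A15.
*Keywords and phrases:* Extrapolation, Minimax bounds, Entire functions, Equilibrium measure.

## 1 Introduction

This paper determines how far the extrapolation theorems of Ibragimov [1, Section 5] can be improved.

Let $S\subset R$ be a compact set of positive measure, symmetric about the origin. The class $\mathbf F=\mathbf F(M,S)$ consists of the real functions

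$$f(t)=\frac1{\sqrt{2\pi}}\int_S e^{-it\xi}g(\xi)\,d\xi \tag{1.1}$$

with $\|f\|\le M$. Here $\|\cdot\|$ is the norm of $L_2(R)$, and $\|\cdot\|_A$ will be the norm of $L_2(A)$. These functions are entire. We observe

$$dX_\varepsilon(t)=f(t)\,dt+\varepsilon\,dw(t),\qquad t\in I=[-T,0],$$

where $w$ is a Wiener process, and study the minimax risk

$$\Delta_\varepsilon(z)=\inf_{\hat f}\sup_{f\in\mathbf F}\mathbf E_f|\hat f-f(z)|^2 ,\qquad\varepsilon\to0 .$$

Put $L=\ln(1/\varepsilon)$. The length $T$ may depend on $\varepsilon$ and may be infinite. We always assume that $T\ge T_0>0$ and $T/L\to\tau\in[0,\infty]$. Distances will be measured in the unit

$$N=\frac{L}{\ln(L/T)}\quad\text{if }\tau=0,\qquad N=L\quad\text{if }\tau>0. \tag{1.2}$$

For $S=[-\sigma,\sigma]$ and fixed $T$, it is shown in [1] that consistent estimation is possible for $|z|\le L^\alpha$, $\alpha<1$, and impossible for $|z|>L^\alpha$, $\alpha>1$. This leaves three problems.

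**Problem I** Find the limit of the risk on the real axis. For finitely many bands and any $\tau$, we show in Section 2 that $\Delta_\varepsilon(uN)$ tends to $M^2/2\pi$ times the distribution function of a certain function on $S$. When $\tau=0$, that function is $\pi$ times the equilibrium density of $S$.

**Problem II** Find how much can be gained from a favourable spectrum of a given measure $2\sigma$. We show in Section 3 that for $\tau=0$ the best possible limit of $\Delta_\varepsilon(uN)$ is $M^2(\sigma-1/u)_+/\pi$. In particular no spectrum allows consistent extrapolation farther than a single band does. For $\tau=\infty$ the order is reversed: the single band is the worst spectrum at every distance, and a Cantor spectrum allows extrapolation to any multiple of $L$.

**Problem III** Find the region of consistent estimation in the complex plane. For the class of [1] and fixed $T$, we show in Section 4 that it is Kapteyn's eye-shaped domain dilated by $L/(\sigma\ln L)$.

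Ibragimov also treated extrapolation in [2], for censored samples in [3], and for Poisson fields in [4]. Landau [5] obtained a bound of order $L$ for the distance of extrapolation under deterministic errors. Error exponents at fixed points are found in [6], [7], and entire functions seen through a rapidly decaying window are studied in [8]. To our knowledge, this literature gives orders and exponents, but not the limit of the risk or its dependence on the shape of the spectrum.

We write $\zeta=\xi+iy$, $y_-=\max(0,-y)$ and $C_+=\{y>0\}$, and $H^2$ is the Hardy space of $C_+$. The letters $c,C$ stand for positive constants that do not depend on $\varepsilon$ and may change from line to line. Multiplying $\varepsilon$ by a constant changes $N$ by a factor $1+o(1)$, so we take $M=1$ in all proofs.

## 2 Spectra consisting of finitely many bands

Throughout this section $S$ is a finite union of nondegenerate closed intervals, called bands. Define a function $V=V_\tau$ as follows.

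1. $V_0$ is the Green function of the complement of $S$ with pole at infinity.
2. For $0<\tau<\infty$, $V_\tau$ is the upper envelope of the family $\mathcal U_\tau$ of subharmonic functions in the plane that are $\le0$ on $S$ and $\le1+\tau y_-$ everywhere.
3. $V_\infty$ is the harmonic measure of $R\setminus S$ in $C_+$.

At interior points of $S$ put $v(\xi)=v_\tau(\xi)=\partial_yV_\tau(\xi+i0)$. If $\omega_S$ is the density of the equilibrium measure of $S$, then

$$v_0(\xi)=\pi\omega_S(\xi),\qquad v_\infty(\xi)=\frac1\pi\int_{R\setminus S}\frac{ds}{(s-\xi)^2}. \tag{2.1}$$

**Theorem 2.1** *Let $S$ be a symmetric finite union of bands and let $0\le\tau\le\infty$. Then, uniformly in $x\ge0$,*

$$\Delta_\varepsilon(x)=\frac{M^2}{2\pi}\operatorname{mes}\{\xi\in S:\ Nv_\tau(\xi)<x\}+o(1). \tag{2.2}$$

*This risk is attained by linear estimators.*

In effect each frequency $\xi$ can be followed up to its own distance $Nv(\xi)$ and is lost after it. Consistent estimation of $f(uN)$ is possible exactly when $u\le\inf v$.

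**Theorem 2.2** *Let $S=[-\sigma,\sigma]$ and $u>0$. Then $\Delta_\varepsilon(uN)\to M^2\sigma\pi^{-1}\sqrt{(1-\kappa)_+}$, where*

$$\kappa=\frac1{\sigma^2u^2}\quad(\tau=0),\qquad \kappa=\frac{u_0(u_0+\tau)}{u(u+\tau)}\quad(0<\tau<\infty),\qquad \kappa=\frac2{\pi\sigma u}\quad(\tau=\infty).$$

*Here $u_0=\frac\tau2(\beta/\sigma-1)$, and $\beta>\sigma$ is the unique root of*

$$\frac\tau2\int_\sigma^\beta\sqrt{\frac{\beta^2-s^2}{s^2-\sigma^2}}\,ds=1. \tag{2.3}$$

Classical tools exist in two special cases: the prolate functions of Slepian and Pollak [9] for one band, and Wiener's factorization [10] for $T=\infty$. Our proof uses neither. Behind it is the known principle that a polynomial of degree $n$ bounded on $S$ has local frequency at most $n\pi\omega_S$; see [11], and [12] for several variables. The facts from potential theory that we use are in [13], [14].

**Proof of Theorem 2.1** We begin with the properties of $V$.

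Let $0<\tau<\infty$. Since $0\in\mathcal U_\tau$, we have $V_\tau\ge0$. By the maximum principle, all members of $\mathcal U_\tau$ are $\le CV_0$ in a large disc, and $V_0$ is continuous and vanishes on $S$. Hence the upper regularization of $V_\tau$ belongs to $\mathcal U_\tau$. So $V_\tau$ is itself subharmonic, and it tends to zero at $S$. The family is closed under maxima and under Poisson modification in discs inside $C_+$, so $V_\tau$ is harmonic in $C_+$.

Take a smooth function $0\le\rho\le1$ on $R$ that vanishes on $S$ and equals $1$ outside a bounded set. Let $P(\zeta)$ be its Poisson integral at $\xi+i|y|$, and put $A=2\sup|\partial_yP(\xi+i0)|$. The Laplacian of $P+Ay_-$ is the nonnegative measure $(2\partial_yP(\xi+i0)+A)\,d\xi$. Therefore $\min(1,\tau/A)(P+Ay_-)\in\mathcal U_\tau$, which gives

$$V_\tau>0,\qquad \liminf_{\tau\to\infty}V_\tau\ge V_\infty\qquad\text{in }C_+. \tag{2.4}$$

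Thus for every $\tau\in[0,\infty]$ the function $V$ is positive and harmonic in $C_+$, and continues across the open bands by odd reflection. So $v$ is real analytic, and it is positive by Hopf's lemma. If a level set $\{v=u\}$ had positive measure, then $v\equiv u$ on a band and $V\equiv uy$ in $C_+$. This is impossible, since $V$ grows at most logarithmically. Consequently $\operatorname{mes}\{v<u\}$ is continuous in $u\in[0,\infty]$.

For $\psi\in L_2(I)$ put $\Psi(\zeta)=\int_I\psi(t)e^{-it\zeta}dt\in H^2$. For real $x$ let

$$K_\varepsilon(x)=\min_\psi\Big\{\frac1{2\pi}\|1-e^{ix\xi}\Psi\|_S^2+\varepsilon^2\|\psi\|_I^2\Big\}. \tag{2.5}$$

The first lemma is a form of the usual reduction for linear functionals [15], [16]. It holds for every symmetric compact $S$.

**Lemma 2.3** *Let $0<\theta<1$. If $f\in\mathbf F$ and $\|f\|_I\le\theta\varepsilon$, then $\Delta_\varepsilon(z)\ge(1-\theta)|f(z)|^2$ for all complex $z$. Moreover*

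$$K_\varepsilon(x)=\max\{|f(x)|^2:\ f\in\mathbf F,\ \|f\|^2+\varepsilon^{-2}\|f\|_I^2\le1\}, \tag{2.6}$$

*and, with the same interval $I$ in all three terms,*

$$(1-\theta)K_{\theta\varepsilon}(x)\le\Delta_\varepsilon(x)\le K_\varepsilon(x). \tag{2.7}$$

*Proof.* The laws of $X_\varepsilon$ under $f$ and $-f$ are at total variation distance at most $\theta$. Also $|a-f(z)|^2+|a+f(z)|^2\ge2|f(z)|^2$ for all $a$. This gives the first assertion.

Let $\mathbf H$ be the Hilbert space of complex functions (1.1). Consider the functional $(f,\varepsilon^{-1}f|_I)\mapsto f(x)$ on a subspace of $\mathbf H\oplus L_2(I)$. Its bounded extensions are

$$(f,\phi)\mapsto f(x)-\int_I\psi f+\varepsilon\int_I\psi\phi,\qquad\psi\in L_2(I).$$

Their squared norms are the expressions in braces in (2.5). The Hahn–Banach theorem gives (2.6) with complex $f$. A maximizer can be made real by multiplying it by a constant of modulus one and taking the real part.

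The left inequality in (2.7) now follows from the first assertion. The right one is given by the estimator $\int_I\psi\,dX_\varepsilon$. ∎

By (2.7) and the continuity of $\operatorname{mes}\{v<u\}$, it suffices to show that

$$2\pi K_\varepsilon(x)\to\operatorname{mes}\{v<u\} \tag{2.8}$$

along any sequence with $\varepsilon\to0$ and $x/N\to u\in[0,\infty]$. The upper bound will come from (2.6) and the lower bound from (2.5). Both use the following lemma.

**Lemma 2.4** *Let $J\subset S$ be open. Let $W$ be harmonic in $C_+$ and across $J$, with $W=0$ and $\partial_yW<0$ on $J$. Let each $Z=Z_\varepsilon$ be an $H^2$ function multiplied by some $e^{i\lambda\zeta}$ with real $\lambda$. Suppose that*

*(a) $\|Z\|_S\le C$;*

*(b) for each $R$, $|Z(\zeta)|\le y^{-1/2}e^{C_RN}$ when $\zeta\in C_+$, $|\zeta|\le R$;*

*(c) $\ln|Z|\le N(W+o(1))$ locally uniformly in $C_+$.*

*Then $\int_JZ\,d\xi\to0$.*

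*Proof.* By (a) it is enough to treat an interval $[a,b]\subset J$. Choose $r>0$ with $J'=[a-r,b+r]\subset J$. Then $W\le-cy$ for $\xi\in J'$ and small $y>0$. For any fixed $A>0$ the entire functions

$$\chi_N(\zeta)=\sqrt{AN/\pi}\int_a^be^{-AN(\zeta-s)^2}ds$$

converge in $L_2(R)$ to the indicator of $[a,b]$. Hence $\int_a^bZ=\int_{J'}Z\chi_N+o(1)$.

Replace $J'$ by the other three sides of the rectangle of height $\eta\le r/2$ above it. On the vertical sides $|\chi_N|\le C\sqrt Ne^{-3Ar^2N/4}$. By (b), their contribution tends to zero once $3Ar^2/4>C_R$. On the upper side (c) gives

$$|Z\chi_N|\le\exp\{N(-c\eta+A\eta^2+o(1))\}.$$

This tends to zero if $\eta$ is then fixed small enough. ∎

**Upper bounds.** We need entire functions that nearly attain the growth $e^{NV}$.

**Lemma 2.5** *Let $\zeta_0\in C_+$ and $\delta>0$. There is a neighbourhood of $\zeta_0$ with the following property. For all small $\varepsilon$ there are a finite $T'\le T$ and an entire function $B$ such that*

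$$|B|\le1\ \text{on }S,\qquad |B(\zeta)|\le\varepsilon^{-1}e^{T'y_-}\ \text{everywhere}, \tag{2.9}$$

*and $|B|\ge e^{N(V-\delta)}$ in the neighbourhood.*

*Proof.* It suffices to obtain the last inequality with $C\delta$ in place of $\delta$, for small $\delta$.

1. *Let $\tau=0$.* A normalized Fekete polynomial $q$ of large fixed degree $m$ satisfies $\max_S|q|<1$ and $\ln|q(\zeta_0)|>m(V_0(\zeta_0)-\delta)$; see [13, Section 5.5]. Put

$$k=\lfloor(1-\delta)N/m\rfloor,\qquad h=\frac T{km},\qquad B(\zeta)=q\Big(\frac{e^{ih\zeta}-1}{ih}\Big)^k .$$

By (1.2), $N/T\to\infty$ and $N\ln(N/T)\sim L$. So $h\to0$, and the argument of $q$ tends to $\zeta$ locally uniformly. This gives the bounds on $S$ and near $\zeta_0$. Finally $|B|\le(C/h)^{km}e^{Ty_-}$, and $km\ln(C/h)\sim(1-\delta)L$.

2. *Let $0<\tau<\infty$.* We use Hörmander's theorem [17, Theorem 4.4.2]: if $\varphi$ is subharmonic in the plane, the equation $\bar\partial a=\gamma$ has a solution with

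$$\int|a|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int|\gamma|^2e^{-\varphi},$$

provided the right side is finite. The integrals are taken with respect to area.

Let $\Phi$ be analytic in $C_+$ with $\operatorname{Re}\Phi=V$. Let $\chi$ be smooth, compactly supported in $C_+$, and equal to $1$ near $\zeta_0$. For $s>0$ apply the theorem with

$$\gamma=e^{s\Phi}\bar\partial\chi,\qquad \varphi=2sV+2\ln|\zeta-\zeta_0|.$$

The right side does not depend on $s$. The solution $a$ is analytic near $\zeta_0$, and the singular weight forces $a(\zeta_0)=0$. So $b_s=\chi e^{s\Phi}-a$ is entire, and

$$|b_s(\zeta_0)|=e^{sV(\zeta_0)},\qquad\int|b_s|^2e^{-2sV}(1+|\zeta|^2)^{-3}\le C.$$

Choose $r\le\delta/\tau$ such that $V\le\delta$ within distance $r$ of $S$. The mean value inequality on discs of radius $r$ gives

$$|b_s|\le Ce^{s\delta}\ \text{on }S,\qquad |b_s(\zeta)|\le C(1+|\zeta|)^3e^{s(1+\delta+\tau y_-)},$$

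with $C$ independent of $s$. Put $b=ce^{-s\delta}\zeta^{-3}(e^{i\zeta}-1)^3b_s$ and $m=s+3/\tau$. For small $c$ and large fixed $s$,

$$|b|\le1\ \text{on }S,\qquad|b|\le e^{m(1+\tau y_-)},\qquad\ln|b(\zeta_0)|>m(V(\zeta_0)-2\delta).$$

Now take $B=b^k$ with $k=\lfloor\min(L,T/\tau)/m\rfloor$, so that $km\sim N$.

3. *Let $\tau=\infty$.* By (2.4), $V_{\tau'}(\zeta_0)>V_\infty(\zeta_0)-\delta$ for some finite $\tau'$. Apply case 2 with the length $\tau'L\le T$. ∎

Let $f$ be a maximizer in (2.6), written in the form (1.1). Then $\|g\|_S\le1$ and $\|f\|_I\le\varepsilon$.

Two cases are immediate. If $u=\infty$, the choice $\psi=0$ gives $2\pi K_\varepsilon\le\operatorname{mes}S$. If $x$ stays bounded, then $f(x)\to0$, because the functions $f$ form a normal family whose limits vanish on $[-T_0,0]$. So let $u<\infty$ and $x\to\infty$.

For $\zeta\in C_+$ put

$$G(\zeta)=\frac1{2\pi i}\int_S\frac{g(s)\,ds}{s-\zeta}=\frac1{\sqrt{2\pi}}\int_0^\infty f(t)e^{it\zeta}dt .$$

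Then $G\in H^2$, $\|G\|\le1$ and $|G|\le y^{-1/2}$. For $\zeta$ in the neighbourhood given by Lemma 2.5, write

$$\frac1{s-\zeta}=\frac{B(s)}{B(\zeta)(s-\zeta)}+\Psi_\zeta(s),\qquad\Psi_\zeta(s)=\frac{B(\zeta)-B(s)}{B(\zeta)(s-\zeta)}.$$

The function $\Psi_\zeta$ is entire. By (2.9) and the Paley–Wiener theorem it is the transform of a function in $L_2(I)$, and $\|\Psi_\zeta\|\le2\varepsilon^{-1}|B(\zeta)|^{-1}\sqrt{\pi/y}$. By Parseval's identity $|\int_Sg\Psi_\zeta|\le\|f\|_I\|\Psi_\zeta\|$. Since $|B|\le1$ on $S$, we obtain

$$2\pi|G(\zeta)|\le3\sqrt{\pi/y}\,|B(\zeta)|^{-1}.$$

Hence $\ln|G|\le N(-V+o(1))$ locally uniformly in $C_+$.

Apply Lemma 2.4 with $Z=e^{-ix\zeta}G$, $W=uy-V$ and $J=\{v>u\}$. It gives $\int_Je^{-ix\xi}G\to0$. The function $e^{-ix\xi}(g-G)$ has norm at most one and is the Fourier transform of a function supported in $(-\infty,-x]$. So it tends weakly to zero. Therefore $\int_Je^{-ix\xi}g\to0$, and

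$$2\pi K_\varepsilon(x)=\Big|\int_{S\setminus J}e^{-ix\xi}g\,d\xi\Big|^2+o(1)\le\operatorname{mes}\{v\le u\}+o(1).$$

**Lower bounds.** Let $\psi$ be the minimizer in (2.5). Comparison with $\psi=0$ shows that

$$\|\Psi\|_S\le C,\qquad\|\psi\|_I\le C/\varepsilon. \tag{2.10}$$

**Lemma 2.6** *Under (2.10), $|\Psi(\zeta)|\le y^{-1/2}e^{N(V(\zeta)+o(1))}$ uniformly on bounded subsets of $C_+$.*

*Proof.* Let $\tau=\infty$, and let $\Phi$ be analytic in $C_+$ with real part $V$. The function $e^{-L\Phi}$ is bounded. Its boundary values have modulus $1$ on $S$ and $\varepsilon$ off $S$. By (2.10) the $H^2$ norm of $\Psi e^{-L\Phi}$ is bounded, and the assertion follows.

Let $\tau<\infty$, and let $p$ be the Taylor polynomial of $\Psi$ at zero of degree $n-1$. Since $|\Psi^{(k)}(0)|\le T^{k+1/2}\|\psi\|_I$, we have for $n\ge2TR$

$$\max_{|\zeta|\le R}|\Psi-p|\le C\sqrt T\,e^L(eTR/n)^n. \tag{2.11}$$

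Fix $R$ with $S\subset[-R,R]$. If $\tau=0$, the right side tends to zero for $n=\lceil(1+\delta)N\rceil$ with any fixed $\delta>0$. If $\tau>0$, it does so for $n=\lceil AL\rceil$ with large $A$. In both cases $\|p\|_S\le C$. Expanding $p$ in Legendre polynomials on each band gives $\max_S|p|\le Cn$.

For $\tau=0$, the Bernstein–Walsh inequality $|p|\le e^{nV_0}\max_S|p|$ finishes the proof, since $\delta$ is arbitrary.

For $\tau>0$ we have $|\Psi|\le CL$ on $S$ and $|\Psi|\le CLe^{L+Ty_-}$ everywhere. Thus $(\ln|\Psi|-\ln CL)/\max(L,T/\tau)$ belongs to $\mathcal U_\tau$, unless $\Psi\equiv0$. So it does not exceed $V_\tau$. ∎

Let $u<\infty$. Apply Lemma 2.4 with $Z=e^{ix\zeta}\Psi$, $W=V-uy$ and $J=\{v<u\}$. We get

$$2\pi K_\varepsilon(x)\ge\int_J|1-Z|^2\ge\operatorname{mes}J-2\operatorname{Re}\int_JZ\to\operatorname{mes}\{v<u\}.$$

If $x/N\to\infty$, the same argument works with every finite $u$. This proves (2.8) and the theorem. ∎

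**Proof of Theorem 2.2** By (2.1),

$$v_0=(\sigma^2-\xi^2)^{-1/2},\qquad v_\infty=\frac{2\sigma}{\pi(\sigma^2-\xi^2)}.$$

For $0<\tau<\infty$, the left side of (2.3) increases from $0$ to $\infty$ with $\beta$. Define in $C_+$

$$\Theta(\zeta)=\frac\tau2\int_0^\zeta\sqrt{\frac{\beta^2-s^2}{\sigma^2-s^2}}\,ds,$$

with the root positive on $(-\sigma,\sigma)$. On the real axis $\operatorname{Im}\Theta$ equals $0$ on $S$, equals $1$ on $S'=\{|\xi|\ge\beta\}$, and lies between these values elsewhere. Since $\Theta'=\tau/2+O(\zeta^{-2})$ at infinity, $\operatorname{Im}\Theta-\tau y/2$ is bounded in $C_+$, and so lies in $[0,1]$.

Hence $W(\zeta)=\operatorname{Im}\Theta(\xi+i|y|)-\tau y/2$ satisfies $\tau y_-\le W\le1+\tau y_-$. On the real axis $\operatorname{Re}\Theta'\ge0$, with equality off $S\cup S'$. So $W\in\mathcal U_\tau$, and $W$ is harmonic off $S\cup S'$. For any $\varphi\in\mathcal U_\tau$ the difference $\varphi-W$ is bounded above and nonpositive on $S\cup S'$. By the maximum principle it is nonpositive everywhere. Thus $V_\tau=W$ and

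$$v_\tau(\xi)=\frac\tau2\Big(\sqrt{\frac{\beta^2-\xi^2}{\sigma^2-\xi^2}}-1\Big).$$

In all three cases $v(\xi)<u$ is equivalent to $\xi^2<\sigma^2(1-\kappa)$. ∎

**Remark 2.1** The quantity (2.5) is also the error of the best linear forecast of a stationary process with spectral density $\mathbf 1_S/2\pi$, observed on $I$ in the same noise. So (2.2) with $M=1$ holds for that problem too.

## 3 Arbitrary compact spectra

Now only the measure of the spectrum is fixed. Let $\mathcal S_\sigma$ be the family of symmetric compact sets of measure $2\sigma$. For each of them the estimator $\hat f=0$ has maximal risk $M^2\sigma/\pi$ on the real axis.

**Theorem 3.1** *Let $\tau=0$ and $u>0$. For every $S\in\mathcal S_\sigma$,*

$$\liminf_{\varepsilon\to0}\ \inf_{x\ge uN}\Delta_\varepsilon(x)\ge\frac{M^2}\pi\Big(\sigma-\frac1u\Big)_+. \tag{3.1}$$

*The bound is sharp for each $u$. As $S$ runs over the finite unions of bands in $\mathcal S_\sigma$, the infimum of $\lim\Delta_\varepsilon(uN)$ is the right side of (3.1), and the supremum is $M^2\sigma/\pi$.*

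**Theorem 3.2** *Let $\tau=\infty$. For every $S\in\mathcal S_\sigma$ and $u>0$,*

$$\limsup_{\varepsilon\to0}\Delta_\varepsilon(uL)\le\frac{M^2\sigma}\pi\Big(1-\frac2{\pi\sigma u}\Big)_+^{1/2}, \tag{3.2}$$

*with equality for $S=[-\sigma,\sigma]$. There is also an $S\in\mathcal S_\sigma$ such that $\sup_{0\le x\le uL}\Delta_\varepsilon(x)\to0$ for every $u$.*

**Proof of Theorem 3.1** **Lower bounds.** A polynomial bounded in $L_2(S)$ may now be very large at some points of $S$, so Lemma 2.6 is not available. We use instead an inequality that does not involve $S$. Its proof follows the harmonic measure approach to sharp weak type inequalities, which goes back to Davis [18].

**Lemma 3.3** *There are numbers $c(\delta)$, $0<\delta<1/2$, tending to $2/\pi$ as $\delta\to0$, such that for every complex polynomial $q$ of degree at most $n$ and every $h>0$*

$$\operatorname{mes}\{\xi\in R:\ |q(\xi+h)+q(\xi)|<\delta|q(\xi)|\}\le c(\delta)\,nh .$$

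*Proof.* Call this open set $A$. It is empty if $q$ is constant. Otherwise let $z_1,\dots,z_d$ be the zeros of $q$, with those in $C_+$ replaced by their conjugates. Put

$$\Lambda(\zeta)=\sum_{j=1}^d\ln\frac{\zeta-z_j}{\zeta+h-z_j},\qquad\zeta\in C_+.$$

Each term has imaginary part $\theta_j\in(0,\pi)$. So $\Lambda$ maps $C_+$ into itself, and $\Lambda(\zeta)\sim-dh/\zeta$ at infinity.

At a point $\xi\in A$ neither $q(\xi)$ nor $q(\xi+h)$ vanishes, so $\Lambda$ extends continuously to $\xi$. There $\operatorname{Re}\Lambda=\ln|q(\xi)/q(\xi+h)|$. The argument of $q(\xi)/q(\xi+h)$ has the form $\sum\pm\theta_j$ and is within $2\delta$ of $\pi$ modulo $2\pi$. Therefore

$$|\operatorname{Re}\Lambda|\le2\delta,\qquad\operatorname{Im}\Lambda\ge t:=\pi-2\delta\qquad\text{on }A. \tag{3.3}$$

Let $\Gamma=[it,i\infty)$. Let $\rho$ be the harmonic measure of $\Gamma$ in $C_+\setminus\Gamma$, set equal to $1$ on $\Gamma$. It is continuous and superharmonic in $C_+$.

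Each point of the half-strip (3.3) is within $2\delta$ of the centre of a unit disc that lies in $C_+$ and has a radius contained in $\Gamma$. Comparison with the slit disc shows that $\rho\ge\eta(\delta)>0$ on the half-strip, where $\eta(\delta)\to1$ as $\delta\to0$. By the minimum principle,

$$\rho(\Lambda(iy))\ge\frac{\eta(\delta)}\pi\int_A\frac{y\,d\xi}{\xi^2+y^2}.$$

A branch of $\lambda\mapsto\sqrt{\lambda^{-2}+t^{-2}}$ maps $C_+\setminus\Gamma$ onto $C_+$ and sends the two sides of $\Gamma$ to $[-1/t,1/t]$. It behaves as $-1/\lambda$ near zero. Hence $\rho(\Lambda(iy))\sim2dh/(\pi ty)$ as $y\to\infty$. It follows that $\operatorname{mes}A\le2dh/(t\eta(\delta))$. ∎

Take any $x=x_\varepsilon\ge uN$, and fix $\delta\in(0,1/2)$ and an integer $k\ge1$. The estimates (2.10) and (2.11) did not use the structure of $S$. They give a polynomial $p$ of degree at most $n=\lceil(1+\delta)N\rceil$ such that

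$$\|p\|_S\le C,\qquad\|r\|_S^2\le2\pi K_\varepsilon(x)+o(1),\qquad\text{where } r(\xi)=1-e^{ix\xi}p(\xi).$$

Put

$$h=\frac\pi x,\qquad q(\xi)=\frac1k\sum_{j=0}^{k-1}(-1)^jp(\xi+jh),\qquad S_h=\bigcap_{j=0}^k(S-jh).$$

Since $h\to0$ and translation is continuous in $L_1$, $\operatorname{mes}S_h\to2\sigma$. We have the identities

$$1-e^{ix\xi}q(\xi)=\frac1k\sum_{j=0}^{k-1}r(\xi+jh),\qquad q(\xi+h)+q(\xi)=\frac{p(\xi)-(-1)^kp(\xi+kh)}k .$$

In $L_2(S_h)$ the first function has norm at most $\|r\|_S$, and the second at most $C/k$.

If $|q(\xi)|>\delta$, then either $\xi$ lies in the set of Lemma 3.3 or $|q(\xi+h)+q(\xi)|\ge\delta^2$. So $|q|\le\delta$ on $S_h$ outside a set of measure at most $c(\delta)nh+Ck^{-2}\delta^{-4}$. Where $|q|\le\delta$ we have $|1-e^{ix\xi}q|\ge1-\delta$. Hence

$$2\pi\liminf K_\varepsilon(x)\ge(1-\delta)^2\Big(2\sigma-\frac{\pi c(\delta)(1+\delta)}u-\frac C{k^2\delta^4}\Big).$$

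Let $k\to\infty$ and then $\delta\to0$. Together with (2.7) this proves (3.1).

**Sharpness.** Let $S$ consist of $2k+1$ bands $J_j$ with centres $jR$, $|j|\le k$. The outer bands have length $\ell<\sigma/k$, and the central one has length $2\sigma-2k\ell$. Keep $k$ and $\ell$ fixed and let $R\to\infty$. Let $m_j$ be the equilibrium mass of $J_j$, and let $\omega_j$ be the arcsine density of $J_j$.

The potential $\int\ln|\xi-s|\,\omega_S(s)\,ds$ is constant on $S$. Its integral against $\omega_j$ is $(1-m_j)\ln R+O(1)$. Hence $m_j\to1/(2k+1)$ for every $j$.

The balayage of the equilibrium measure of $S$ onto $J_j=[a,b]$ has density $\omega_j$. The balayage of a unit mass at a real point $s\notin J_j$ has density $\omega_j(\xi)\sqrt{(s-a)(s-b)}/|s-\xi|$; see [14, Section II.4]. For $s$ in another band this is $(1+O(1/R))\,\omega_j(\xi)$. Subtracting the contribution of the other bands, we find

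$$\omega_S=\Big(\frac1{2k+1}+o(1)\Big)\omega_j\qquad\text{uniformly on }J_j. \tag{3.4}$$

For $u\le1/\sigma$ the single band attains (3.1), by Theorem 2.2. For $u>1/\sigma$ take $\ell=1/(u(k+1))$. On the outer bands $\pi\omega_j\ge2/\ell$, so $v_0>u$ there when $R$ is large. By Theorem 2.1 the limit of the risk is at most $(\sigma-k\ell)/\pi$. This tends to $(\sigma-1/u)/\pi$ as $k\to\infty$.

For the supremum take $\ell=\sigma/k^2$ and $R$ large. By (3.4), $v_0\le\pi\omega_0/k$ on the central band. So $\operatorname{mes}\{v_0<u\}\to2\sigma$ as $k\to\infty$. ∎

**Proof of Theorem 3.2** Suppose first that $S$ is a finite union of bands, and put $a(\xi)=\operatorname{mes}(S\cap(-\infty,\xi))$. The integral in (2.1) is smallest when the parts of $S$ on the two sides of $\xi$ are intervals adjacent to $\xi$. Thus

$$v_\infty(\xi)\ge\frac1\pi\Big(\frac1{a(\xi)}+\frac1{2\sigma-a(\xi)}\Big).$$

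The right side is the function $v_\infty$ of the single band at the point $a(\xi)-\sigma$. The map $\xi\mapsto a(\xi)-\sigma$ from $S$ to $[-\sigma,\sigma]$ preserves measure. So (3.2) follows from Theorems 2.1 and 2.2.

For a general $S$, its closed neighbourhoods are symmetric finite unions of bands whose measures decrease to $2\sigma$. The risk increases with the spectrum, so (3.2) holds for $S$.

For the example put

$$S_k=\{\xi\in[-1,1]:\ \operatorname{dist}(\xi,64^{-k}\mathbb Z)\ge512^{-k}\},\qquad S=\bigcap_{k\ge1}S_k .$$

Then $\operatorname{mes}S\ge2-4\sum_{k\ge1}8^{-k}>0$. Within distance $64^{-k}$ of each point of $S_k$ lies a whole interval of length $2\cdot512^{-k}$ that misses $S_k$. So the function $v_\infty$ of $S_k$ is at least $2\cdot8^k/\pi$.

By Theorem 2.1, the risk for $S_k$ tends to zero uniformly on $0\le x\le8^kL/\pi$. The same is then true for $S$, for every $k$. A dilation makes the measure of $S$ equal to $2\sigma$ and multiplies all the functions $v_\infty$ by one constant. ∎

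## 4 Extrapolation into the complex plane

We return to the setting of [1]: $S=[-\sigma,\sigma]$ and $T$ is fixed, so that $N\sim L/\ln L$. Let $\Omega$ be the plane cut along the real rays $|w|\ge1$. With the principal root, put

$$U(w)=\ln\left|\frac{w\,e^{\sqrt{1-w^2}}}{1+\sqrt{1-w^2}}\right|,\qquad w\in\Omega .$$

On the cuts set $U=0$, which is its limit there. The set $D=\{U<0\}$ is Kapteyn's domain. It meets the real axis in $(-1,1)$ and the imaginary axis in $|w|<0.6627\ldots$ Since $U$ is harmonic in each half-plane, it is positive at all nonreal points outside $\overline D$.

**Theorem 4.1** *Let $S=[-\sigma,\sigma]$ and let $T$ be fixed and finite. Then, locally uniformly in $w\in\Omega\setminus\{0\}$,*

$$\Delta_\varepsilon(Nw/\sigma)=\exp\{2N(U(w)+o(1))\}. \tag{4.1}$$

*For each compact $Q\subset D$ there are estimators $\hat f_\varepsilon$ such that*

$$\sup_{f\in\mathbf F}\mathbf E_f\sup_{z\in NQ/\sigma}|\hat f_\varepsilon(z)-f(z)|^2\to0 .$$

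Thus the risk tends to zero inside $D$ and to infinity at nonreal points outside $\overline D$. On the cuts it has the finite limit given by Theorem 2.2.

**Proof** By rescaling we may take $\sigma=1$. Note that $\ln n!\sim aL$ whenever $n\sim aN$, $a>0$. We use two classical facts about Bessel functions [19, Sections 10.14 and 10.20]:

$$|J_n(nw)|\le e^{nU(w)}\ \text{for all }w,\qquad n^{-1}\ln|J_n(nw)|\to U(w)\ \text{locally uniformly in }\Omega\setminus\{0\}. \tag{4.2}$$

The first is Kapteyn's inequality.

**Upper bounds.** The Jacobi–Anger expansion of $e^{-iz\xi}$ gives

$$f(z)=\sum_{k\ge0}c_kJ_k(z),\qquad c_k=\frac{(2-\delta_{k0})(-i)^k}{\sqrt{2\pi}}\int_{-1}^1\cos(k\arccos\xi)\,g(\xi)\,d\xi .$$

Here $|c_k|\le2$. Expanding the Chebyshev polynomial in powers of $\xi$, we get $c_k=\sum_{j\le k}\gamma_{kj}f^{(j)}(0)$ with $\sum_j|\gamma_{kj}|\le2\cdot3^k$.

Let $\tilde f$ be the Legendre projection estimator on $I$ used in [1], with $m=\lfloor N\rfloor$ terms. Fix $\delta\in(0,1)$, put $n=\lfloor(1-\delta)N\rfloor$, and define

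$$\hat c_k=\sum_{j\le k}\gamma_{kj}\tilde f^{(j)}(0),\qquad\hat f_\varepsilon(z)=\sum_{k<n}\hat c_kJ_k(z).$$

We bound its error in the disc $|z|\le RN$, where $R$ is fixed.

1. *The estimated terms.* Let $P$ be the Taylor polynomial of $f$ at zero of degree $m-1$. Since $|f^{(m)}|\le1$ on the real axis,

$$\mathbf E_f\|\tilde f-P\|_I^2\le\|f-P\|_I^2+m\varepsilon^2\le T^{2m+1}(m!)^{-2}+m\varepsilon^2=\varepsilon^{2+o(1)}.$$

A polynomial $p$ of degree less than $m$ satisfies $\max_I|p|\le Cm\|p\|_I$. By the Bernstein–Walsh and Cauchy inequalities, $|p^{(j)}(0)|\le j!\,C^m\|p\|_I$. Also $|J_k(z)|\le e^{|z|}$. Hence

$$\mathbf E_f\sup_{|z|\le RN}\Big|\sum_{k<n}(\hat c_k-c_k)J_k(z)\Big|^2\le e^{CN}(n!)^2\varepsilon^{2+o(1)}=\varepsilon^{2\delta+o(1)}.$$

Since $N=o(L)$, this is eventually less than $e^{-AN}$ for every $A$.

2. *The omitted terms.* With $w=z/k$,

$$\frac d{dk}\,kU(z/k)=\ln\left|\frac w{1+\sqrt{1-w^2}}\right|\le\min(0,\ln|w|).$$

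So $kU(z/k)$ is nonincreasing in $k$, and its derivative is at most $-1$ for $k\ge eRN$. By (4.2),

$$\sum_{k\ge n}|c_kJ_k(z)|\le CNe^{nU(z/n)}.$$

Letting $\delta\to0$ gives the upper bound in (4.1). Choosing $\delta$ with $Q/(1-\delta)\subset D$ gives the second assertion.

**Lower bounds.** The function $f_n(t)=J_n(t)/(2t)$, $n\ge1$, is real and of exponential type one. It belongs to $\mathbf F$, because $|J_n(t)|\le\min(1,|t|/2)$ on the real axis. The bound $|J_n(t)|\le(|t|/2)^n/n!$ gives $\|f_n\|_I\le C^n/n!$ with $C\ge1$.

Let $n$ be the least integer with $C^n/n!\le\varepsilon/2$. Then $n\ln n=L+O(n)$ and $n\sim N$. By Lemma 2.3,

$$\Delta_\varepsilon(z)\ge\frac{|J_n(z)|^2}{8|z|^2}. \tag{4.3}$$

The second relation in (4.2) completes the proof. ∎

**Remark 4.1** Theorem 5.1 of [1] bounds the risk on $|z|\le L^\alpha$, $0<\alpha<1$, by $C_\alpha\varepsilon^{2(1-\alpha)}$. For $0<z\le n$ one has $J_n(z)\ge(z/n)^nJ_n(n)$ and $J_n(n)\asymp n^{-1/3}$; see [19, Sections 10.14 and 10.19]. With $n$ as in (4.3) we have $\ln L=\ln n+\ln\ln n+o(1)$, and so

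$$\Delta_\varepsilon(L^\alpha)\ge\varepsilon^{2(1-\alpha)}\exp\{(2\alpha+o(1))N\ln\ln N\}.$$

Hence the exponent $2(1-\alpha)$ cannot be improved. The constant $C_\alpha$ must be replaced by a factor $\varepsilon^{-o(1)}$, which is what the proof in [1] provides.

**Remark 4.2** Remark 5.1 of [1] places the boundary of consistent estimation roughly at distance $L$. For a fixed interval it lies closer, by a factor of order $\ln L$. By Theorem 3.1, no compact spectrum allows consistent estimation at real distances of order $L$ when $T=o(L)$. By Theorem 2.2, such distances are reached as soon as $T$ is of order $L$.

## REFERENCES

[1] I. Ibragimov, (2001). Estimation of analytic functions. In *State of the Art in Probability and Statistics*, IMS Lecture Notes Monogr. Ser. **36**, 359–383.

[2] I. Ibragimov, (2000). On the extrapolation of entire functions observed in a Gaussian white noise. *Ukrain. Mat. Zh.* **52**, no. 9.

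[3] I. Ibragimov, (2006). Estimation of analytic densities based on censored data. *J. Math. Sci.* **133**, 1290–1297.

[4] I. Ibragimov, (2016). On the estimation of the intensity density function of Poisson random field outside of the observation region. *J. Math. Sci.* **214**, 484–492.

[5] H. Landau, (1986). Extrapolating a band-limited function from its samples taken in a finite interval. *IEEE Trans. Inform. Theory* **32**, 464–470.

[6] L. Demanet, A. Townsend, (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* **19**, 297–331.

[7] Y. Grabovsky, N. Hovsepyan, (2020). Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces. *Inverse Problems* **36**, 035001.

[8] D. Batenkov, L. Demanet, H. Mhaskar, (2019). Stable soft extrapolation of entire functions. *Inverse Problems* **35**, 015011.

[9] D. Slepian, H. Pollak, (1961). Prolate spheroidal wave functions, Fourier analysis and uncertainty, I. *Bell System Tech. J.* **40**, 43–63.

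[10] N. Wiener, (1949). *Extrapolation, Interpolation, and Smoothing of Stationary Time Series.* Wiley, N.Y.

[11] V. Totik, (2001). Polynomial inverse images and polynomial inequalities. *Acta Math.* **187**, 139–160.

[12] X. Huang, (2026). Polynomial spaces are locally Paley–Wiener: spectral geometry and sampling redundancy. arXiv:2611.25844.

[13] T. Ransford, (1995). *Potential Theory in the Complex Plane.* Cambridge Univ. Press.

[14] E. Saff, V. Totik, (1997). *Logarithmic Potentials with External Fields.* Springer, Berlin.

[15] I. Ibragimov, R. Khasminskii, (1984). On nonparametric estimation of the value of a linear functional in Gaussian white noise. *Theory Probab. Appl.* **29**, 18–32.

[16] D. Donoho, (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270.

[17] L. Hörmander, (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, Amsterdam.

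[18] B. Davis, (1974). On the weak type (1,1) inequality for conjugate functions. *Proc. Amer. Math. Soc.* **44**, 307–311.

[19] F. Olver, D. Lozier, R. Boisvert, C. Clark, eds., (2010). *NIST Handbook of Mathematical Functions.* Cambridge Univ. Press.
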